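# On the Limits of Randomization for Scheduling Real-Time Traffic in General Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-hop packets with hard deadlines in a wireless network described by an interference graph, under finite-state Markovian traffic. We ask what fraction of the rate region of a scheduler that knows the future can be guaranteed causally. For general graphs, the best known guarantee exceeds 1/2 by an amount that can be exponentially small in the number of links. We prove that the worst-case answer over all graphs is exactly 1/2, even for randomized policies that know the traffic law and have unlimited computation. We also determine what governs the gain over 1/2. One memoryless policy guarantees $(d+1)/(2d)$ when deadlines are at most $d$, and another guarantees $\chi/(2\chi-1)$ on $\chi$-colorable graphs. With both parameters bounded, the optimal guarantee is $1/2+m^{-\Theta(1)}$ as $m=\min(d,\chi)$ grows. If links also have ON/OFF channels whose current states are observed, the optimal guarantee over all graphs is exactly $(d+1)/(2d)$ for every $d$.

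## I. Introduction

In control, sensing and interactive applications, a packet that misses its deadline is worthless. Each link therefore asks for a minimum *delivery ratio*, the fraction of its packets that are sent on time. Which ratios are feasible depends on the timing of arrivals, and a scheduler must act before it sees that timing.

Frame-based methods avoid this difficulty. They assume that the traffic of a frame either arrives at its start [3] or is announced there [4]. Without such assumptions, the guarantee of the largest-deficit-first policy (LDF) deteriorates with the interference degree [5]. Tsanikidis and Ghaderi [1] showed that randomization does much better. They obtained the ratio $1-1/e$ in collocated networks. Their policy AMIX-MS obtains $|\mathcal M|/(2|\mathcal M|-1)$ in a graph whose family of maximal independent sets is $\mathcal M$. In [2] they extended this bound to fading channels, proved that deterministic Max-Weight Scheduling (MWS) achieves $1/2$, and gave a cheaper policy with ratio $1/(2\chi-1)$ on $\chi$-colorable graphs.

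These guarantees are proved by comparison with a non-causal scheduler. Since $|\mathcal M|$ can be exponential, they leave open whether randomization gives any substantial gain in general graphs. For example, can $1-1/e$ be reached in all of them?

The literature on online algorithms does not settle this. The ratio $1-1/e$ is achievable for a single buffer [6], [7]. Kapralov, Post and Vondrák [9], building on [8], showed that polynomial-time algorithms cannot beat $1/2$ for online coverage allocation unless NP = RP. Their adversary withdraws options without notice and exploits computational hardness. In our problem the graph is fixed and public, every deadline is announced on arrival, and computation is free.

### A. Contributions

**One half is the limit.** We construct graphs and traffic for which a non-causal scheduler delivers every packet, while no causal policy delivers more than a fraction $1/2+O(m^{-1/400})$. Here $m$ bounds both the deadlines and the chromatic number, and channels are always ON. Hence MWS has the best possible worst-case guarantee against the non-causal benchmark. The graphs are very large and are not claimed to be geometric.

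**Size-independent gains over one half.** We choose transmission probabilities by a concave quadratic program. One version guarantees $(d+1)/(2d)$ in every graph when deadlines are at most $d$. Another guarantees $\chi/(2\chi-1)$ in every $\chi$-colorable graph. Neither needs the traffic law.

**An exactly optimal policy under fading.** With observed ON/OFF channels, the first guarantee still holds, and we prove that it cannot be improved for any $d$.

## II. Model and Definitions

We use the model of [1], and write $[n]=\{1,\dots,n\}$.

*Network.* There are $K$ links, which are the vertices of an interference graph. In each slot, the links of an independent set may each send one packet. We set $I_l(t)=1$ if link $l$ sends a packet in slot $t$, and $I_l(t)=0$ otherwise.

*Traffic.* The arrivals in slot $t$ and their deadlines are a function of an irreducible finite Markov chain $\mathbf x(t)$. A packet with remaining deadline $r$ can be sent in the current slot or in one of the next $r-1$ slots. Deadlines are at most $d$. The arrival rate of link $l$ is $\bar a_l$.

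*Channels.* With *static channels*, all links are always ON. With *ON/OFF channels*, $\mathbf x(t)$ also determines which links are ON, and the scheduler sees this set before deciding. Only ON links can send, and their transmissions succeed. This is the case of [2] in which channel states are known.

*Deficits.* Link $l$ requires a delivery ratio $p_l$, that is, a rate $\lambda_l=p_l\bar a_l$. Its deficit starts at zero and obeys
$$w_l(t+1)=[w_l(t)+\tilde a_l(t)-I_l(t)]^+ .$$
Each arrival contributes to $\tilde a_l(t)$ either $p_l$ or an independent Bernoulli($p_l$) variable. Write $\|w\|=\sum_l w_l$. A policy *supports* $\lambda$ if its *average deficit* $\limsup_t \frac1t\sum_{s\le t}\mathbb E\|w(s)\|$ is finite.

*Objective.* A causal policy uses only past and present observations and private randomness. Let $\Lambda_\mu$ be the set of vectors supported by $\mu$, and let $\Lambda$ be the union of these sets over causal $\mu$. Let $\Lambda_{NC}$ be the set of $\lambda$ for which some policy that sees the whole future has $\liminf_t\frac1t\mathbb E\sum_{s\le t}I_l(s)\ge\lambda_l$ for all $l$.

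Deficits have bounded increments, so a finite average deficit forces $\mathbb E\|w(t)\|=o(t)$. Hence $\Lambda\subseteq\Lambda_{NC}$. Define
$$\gamma^{NC}_\mu=\sup\{\gamma:\gamma\Lambda_{NC}\subseteq\Lambda_\mu\}.$$
The efficiency ratio $\gamma_\mu^\star$ of [1] is defined with $\Lambda$ in place of $\Lambda_{NC}$, so $\gamma^\star_\mu\ge\gamma_\mu^{NC}$.

## III. Randomized Scheduling Algorithms and Their Limits

### A. Quadratic Mixing

For a packet $q$, let $w_q$ be the deficit of its link and $r_q$ its remaining deadline. A set of packets is *feasible* if its members lie on distinct, pairwise non-interfering ON links. Put $c_r=(r+1)/(2r)$.

**Algorithm 1 (QMIX).** In each slot:

1. Choose candidate packets and functions $f_q$ by one of two rules.
   - *QMIX-D.* All buffered packets of ON links are candidates. Set $f_q(x)=x$ if $r_q=1$, and $f_q(x)=c_{r_q-1}(x-x^2/2)$ otherwise.
   - *QMIX-C.* One earliest-deadline packet of each nonempty ON link is a candidate. Set $f_q(x)=x-x^2/2$.
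2. Maximize $\sum_q w_qf_q(x_q)$ over the convex hull of the indicator vectors of feasible sets of candidates.
3. Send a random feasible set that contains each candidate $q$ with probability $x_q$.

**Theorem 1.** *In every interference graph, with static or ON/OFF channels and deadlines at most $d$,*
$$\gamma^{NC}_{\text{QMIX-D}}\ge\frac{d+1}{2d}.$$

**Theorem 2.** *If the interference graph can be colored with $\chi\ge2$ colors, then with static or ON/OFF channels,*
$$\gamma^{NC}_{\text{QMIX-C}}\ge\frac{\chi}{2\chi-1}.$$

*Remark 1.* QMIX-C does not need a coloring. On complete multipartite graphs, its optimality conditions give the probabilities of AMIX-MS. The chromatic number is at most $|\mathcal M|$, so Theorem 2 is never weaker than the bound of [1] for general graphs. It gives $2/3$ for all bipartite graphs and $4/7$ for all planar graphs.

### B. Limits of Causal Scheduling

The next theorem is our main result.

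**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $m\ge2$ there are an $m$-colorable graph with static channels, and Markovian traffic with deadlines at most $m$, such that:*

1. *a non-causal policy delivers every packet;*
2. *every causal policy delivers an expected long-run fraction of at most $\rho_m:=\frac12+Cm^{-1/400}$ of the packets.*

*This holds even if the causal policy knows the transition matrix and observes $\mathbf x(t)$.*

Let $\rho^*(d,\chi)$ be the infimum of $\sup\{\gamma:\gamma\Lambda_{NC}\subseteq\Lambda\}$ over all $\chi$-colorable graphs with static channels and all traffic with deadlines at most $d$. Theorems 1–3 give the following.

**Corollary 3.1.** *For $m=\min(d,\chi)\ge2$,*
$$\frac12+\frac1{4m}\le\rho^*(d,\chi)\le\frac12+Cm^{-1/400}.$$

With ON/OFF channels, the dependence on $d$ is exact.

**Theorem 4.** *For every $d\ge1$ and $\epsilon>0$, there are a graph and a Markovian process of traffic and ON/OFF channels, with all deadlines equal to $d$, such that a non-causal policy delivers every packet and every causal policy delivers an expected fraction of at most $\frac{d+1}{2d}+\epsilon$.*

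Theorem 3 concerns $\Lambda_{NC}$ and does not by itself bound $\gamma^\star_\mu$. It does have a consequence for the causal benchmark. Call a policy *state-based* if it acts by a fixed randomized function of the buffers, the deficits, and a finite register that it may update. LDF, MWS, AMIX-MS and QMIX are all state-based.

**Corollary 3.2.** *Fix $m$, the graph of Theorem 3, and a rational $p\in(\rho_m,1)$. There is $c>0$ such that the following holds for every state-based policy and all sufficiently large $P$. Some deterministic traffic of period $O(P)$, with deadlines at most $m$, can be delivered in full by a causal policy, yet the given policy has average deficit at least $e^{cP}$ (possibly infinite) when all $p_l=p$.*

## IV. Analysis Technique

*Gain Analysis.* As in [1], we reduce stability to a comparison of weighted gains. Fix a slot $t_0$ and a length $T$, and let $w=w(t_0)$. Let OPT be the largest value of $\sum_t\langle w,I(t)\rangle$ that can be obtained in slots $t_0,\dots,t_0+T-1$ from packets arriving in those slots. Let $\mathbb E_{t_0}$ denote expectation given the history up to the decision in slot $t_0$, including $\mathbf x(t_0)$.

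**Proposition 1.** *Suppose a causal policy $\mu$ satisfies, for some constant $C_0$ and all $t_0$ and $T$,*
$$\mathbb E_{t_0}\sum_{t=t_0}^{t_0+T-1}\langle w,I(t)\rangle\ge\rho\,\mathbb E_{t_0}[\mathrm{OPT}]-C_0T^2.\tag{1}$$
*Then $\gamma_\mu^{NC}\ge\rho$.*

We verify (1) by amortization in the style of [1], [6]. The gain is split between packets and slots, as in primal-dual analyses of online matching [10].

*Hiding a Schedule.* For Theorem 3 we plant a perfect schedule that depends on a random string, which is revealed one symbol at a time. Because the graph is static, a policy has two ways to avoid guessing the next symbol. It can wait and replay the planted schedule, or it can keep following an outdated plan.

We defeat both by superposing packets with many deadline lengths. A policy that is out of step by $\delta$ rounds loses the packets whose deadlines are shorter than $\delta$. It gains little on much longer ones, because their planted times depend on symbols that are still hidden.

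*Rigidity.* Pairwise interference must also exclude schedules that we did not intend. For this we use the lemma below. It is a variant of known stability results for intersecting families [11]–[13], and we prove it by the spectral method of [11].

**Lemma 1.** *Let $b\ge2$, and let $\Omega$ be finite with $|\Omega|\ge2$. Let $\mu$ be the uniform measure on $[b]^\Omega$.*

*(a) If every member of $Z$ agrees with every member of $Z'$ in some coordinate, then $\mu(Z)\mu(Z')\le(b-1)^{-2}$. This also holds for $|\Omega|=1$.*

*(b) If every two members of $Z$ agree in some coordinate, there are $\omega\in\Omega$ and $a\in[b]$ with $\mu\{z\in Z:z(\omega)\ne a\}=O(b^{-4/3})$. The implied constant is absolute.*

*Proof.* Let $\mathsf T$ be the Markov operator that replaces each coordinate, independently, by a uniformly random different value. On level $j$ of the orthogonal decomposition of the product space, its eigenvalue is $(-1/(b-1))^j$.

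In (a), the hypothesis gives
$$0=\langle 1_Z,\mathsf T1_{Z'}\rangle\ge\mu(Z)\mu(Z')-\frac{\sqrt{\mu(Z)\mu(Z')}}{b-1},$$
which is the claim.

For (b), suppose first that $Z$ has density at least $b^{-1/2}$ in some slice $\{z(\omega)=a\}$. Apply (a) to the other coordinates. It shows that $Z$ has density at most $b^{1/2}(b-1)^{-2}$ in each slice $\{z(\omega)=a'\}$ with $a'\ne a$, which suffices.

Otherwise, put $f=1_Z$ and $s=\mu(Z)$. We may assume $s>0$, and (a) gives $s\le1/(b-1)$. The level-one part of $f$ is $g=\sum_\omega(\mathbb E[f\mid z(\omega)]-s)$. Its summands are independent, centered and bounded by $b^{-1/2}$. With $V=\mathbb Eg^2=\mathbb E[fg]\le s$, we therefore have $\mathbb Eg^4\le3V^2+V/b$. Hölder's inequality gives $V^4\le s^3\,\mathbb Eg^4$, so $V^3\le4s^3/(b-1)$. Finally,
$$0=\langle f,\mathsf Tf\rangle\ge s^2-\frac V{b-1}-\frac s{(b-1)^3}.$$
Hence $s=O(b^{-4/3})$, and any $\omega$ and $a$ will do. ∎

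## V. Proofs of Main Results

### A. Proof of Proposition 1

Let $\lambda=\gamma\lambda'$ with $\lambda'\in\Lambda_{NC}$ and $0<\gamma<\rho$. The constants below do not depend on $T$ or $w$. For fixed $w$, let $F(y)=\mathbb E[\mathrm{OPT}\mid\mathbf x(t_0)=y]$.

Cut time into blocks of $T$ slots. In each block, any policy gains at most the block's OPT plus $d\|w\|$, because older packets expire within $d$ slots. Applying this to a policy that achieves $\lambda'$ gives
$$\max_yF(y)\ge T\langle w,\lambda'\rangle-d\|w\|.$$
From any starting state, a non-causal schedule can wait until the chain hits the maximizing state, and then follow an optimal $T$-slot schedule. Truncating it to the original block loses at most $\|w\|$ times the hitting time, whose mean is bounded. Thus $F(y)\ge T\langle w,\lambda'\rangle-C_1\|w\|$ for every $y$.

For a finite irreducible chain, the expected deficit arrivals of link $l$ in $T$ slots are at most $T\lambda_l+C_2$. Let $V(t)=\frac12\sum_lw_l(t)^2$. Deficits move by $O(T)$ within the block, so (1) yields
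$$\mathbb E_{t_0}[V(t_0+T)-V(t_0)]\le T\langle w,\lambda-\rho\lambda'\rangle+C_3\|w\|+C_4T^2.$$
Links with $\lambda_l=0$ have zero deficit. Hence $\langle w,\lambda-\rho\lambda'\rangle\le-\eta\|w\|$ for some $\eta>0$. Choose $T\ge(C_3+1)/\eta$, so that the drift is at most $C_4T^2-\|w\|$. Summing over consecutive blocks shows that the average deficit is finite. ∎

### B. Gain Analysis of QMIX: Theorems 1 and 2

Condition on the history at $t_0$ and on the entire trajectory of $\mathbf x$. We maintain a feasible *reference schedule* for the remaining slots of the block. Each of its packets is either in the buffers of QMIX or has not yet arrived. Initially it is a schedule attaining OPT. After each slot, we delete from it the packets assigned to that slot and the packets sent by QMIX.

Define the potential $\Phi=\sum_qw_q\kappa_q$ over reference packets, with weights frozen at $t_0$.

- For QMIX-D, let $\kappa_q=c_{r_q}$, using the initial deadline if $q$ has not arrived, and let $\rho=c_d$.
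- For QMIX-C, let $\kappa_q=\rho=\chi/(2\chi-1)$.

Then $\Phi$ starts at a value of at least $\rho\,\mathrm{OPT}$ and ends at zero. To prove (1), it suffices to bound its expected decrease in a slot by the expected gain plus $O(T)$. Both quantities involve boundedly many packets, and current weights differ from frozen ones by $O(T)$. We may therefore compare them using current weights.

Let $S$ be the set of reference packets assigned to the current slot. Let $L$ be the set of buffered reference packets assigned to later slots. Set $x_q=0$ for non-candidates, and put $\pi_q=f_q'(x_q)\in[0,1]$. Optimality of $x$ gives
$$\sum_{q\in S'}w_q\pi_q\le\sum_qw_q\pi_qx_q\quad\text{for every feasible set }S'\text{ of candidates}.\tag{2}$$

*QMIX-D.* Every buffered packet, with $r=r_q$, satisfies
$$x_q(1-\pi_q)+\pi_q\ge c_r.\tag{3}$$
For $r=1$ both sides equal 1. For $r\ge2$ the left side is $x_q+c_{r-1}(1-x_q)^2$, whose minimum is $1-1/(4c_{r-1})=c_r$.

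A packet of $L$ has $r\ge2$, and its expected next coefficient is $(1-x_q)c_{r-1}=\pi_q$. By (3) and then (2), the expected decrease of $\Phi$ is
$$\sum_Sw_qc_{r_q}+\sum_Lw_q(c_{r_q}-\pi_q)\le\sum_qw_qx_q(1-\pi_q)+\sum_Sw_q\pi_q\le\sum_qw_qx_q.$$
The last sum is the expected gain. This proves Theorem 1.

*QMIX-C.* First replace each $q\in S$ by the candidate of its link. If that candidate was assigned a later slot, give the slot to $q$, whose deadline is no earlier. This preserves feasibility and $\Phi$.

Let $A=\sum w_qx_q$ and $B=\sum w_qx_q^2$, with sums over candidates. By (2), the expected decrease is
$$\rho\Big(\sum_Sw_q+\sum_Lw_qx_q\Big)\le\rho\Big(A+\sum_Sw_q(1-x_q)\Big)\le\rho(2A-B).$$
Summing (2) over the $\chi$ color classes gives $\sum w_q(1-x_q)(\chi x_q-1)\ge0$. Consequently,
$$(\chi-1)(\chi B-A)=\sum w_q\big[(\chi x_q-1)^2+(1-x_q)(\chi x_q-1)\big]\ge0.$$
So $B\ge A/\chi$, and the decrease is at most the expected gain $A$. This proves Theorem 2. ∎

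### C. Static Channels: Proof of Theorem 3

**Step 1: The network.** For $k\ge1$, set
$$n=2^k,\quad b=n^4,\quad H=n^2,\quad N=bHn,\quad\alpha=\frac{68}{67},\quad M=\sum_{i=1}^k\alpha^i.$$
A *frame* consists of $H$ *rounds* of $b$ slots each. A *scenario* is a string $\omega\in\Omega=[N]^H$. Its prefixes are written $\omega_{<s}$ and $\omega_{\le s}$.

A *window* is any interval $W\subseteq[H]$ of $2^i$ rounds, where $1\le i\le k$. Repeated halving of $W$ gives a binary tree of intervals, called *nodes*, whose leaves are rounds. For an internal node $A$, let $\mathrm{mid}(A)$ be the last round of its left half.

A *type* for $W$ is a pair $(\beta,z)$. The function $\beta$ assigns "left" or "right" to every pair $(A,\sigma)$, where $A$ is an internal node and $\sigma\in[N]^{\mathrm{mid}(A)}$. The vector $z$ lies in $[b]^\Omega$. Let $\theta_\beta(\omega)\in W$ be the leaf reached from the root by following the direction $\beta(A,\omega_{\le\mathrm{mid}(A)})$ at each node $A$.

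For every window $W$ of length $2^i$ with first round $s$, and every $\sigma\in[N]^{s-1}$, create a *batch* $(W,\sigma)$ of $D\alpha^i$ links, divided equally among the types for $W$. The integer $D$ is chosen to make this possible for all batches. We count links and packets in units of $D$.

For $\omega\in\Omega$, $t\in[H]$ and $a\in[b]$, the *label* $(\omega,t,a)$ is the set of links such that

- the string $\sigma$ of the link's batch is a prefix of $\omega$, and
- the link's type satisfies $\theta_\beta(\omega)=t$ and $z(\omega)=a$.

Two links interfere unless they share a label or lie in different batches of the same window. In particular, every label is an independent set.

To color the graph, fix for each batch a scenario $\omega^\circ$ extending its string. Give each of its links the color $(W,\theta_\beta(\omega^\circ),z(\omega^\circ))$. This coloring is proper and uses at most $kH\cdot nb\le n^8$ colors.

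In each frame, draw a fresh uniform scenario $\omega$. At the start of round $s$, for every window $W$ beginning at $s$, each link of batch $(W,\omega_{<s})$ receives one packet, which expires at the end of $W$. We call this batch *released*. Deadlines are at most $bn=n^5$.

The position in the frame, together with $\omega_{<u}$ for the current round $u$, is an irreducible finite Markov chain that determines the arrivals. Every frame contains the same number $\Pi$ of packets, and $\Pi\ge(H-n)M\ge HM/2$.

A non-causal policy takes any scenario $\omega$ that extends all the strings released in the frame. It serves label $(\omega,t,a)$ in slot $a$ of round $t$. This delivers every packet.

**Step 2: Every schedule is almost a label.**

**Lemma 2.** *Let $I$ be an independent set of links from released batches. There is a label, depending only on $I$, that contains all of $I$ except for an $O(b^{-4/3})$ fraction of each batch.*

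*Proof.* Only one batch per window is released, so any two links of $I$ share a label. Their vectors $z$ therefore agree in some coordinate. Apply Lemma 1(b) to the set of these vectors to obtain $\omega'$ and $a$.

Give a link the class $\theta_\beta(\omega')$ if its batch string is a prefix of $\omega'$, and the class $\bot$ otherwise. Let $Z_t$ be the set of vectors $z$ with $z(\omega')=a$ that occur on links of $I$ of class $t$.

Two links of different classes, or two links of class $\bot$, share no label with scenario $\omega'$. Their vectors must then agree outside $\omega'$. By Lemma 1(a), at most one $Z_t$ has density above $1/(b-1)$ in the slice $\{z(\omega')=a\}$, and it is not $Z_\bot$. Let $t$ be this class, or any round if there is none.

In a given batch and for a given $\beta$, the vectors $z$ of the links of $I$ outside label $(\omega',t,a)$ now have measure at most $O(b^{-4/3})+1/(b(b-1))$. ∎

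Fix a causal policy and a frame. Condition on the earlier frames and on the policy's randomness. For a slot $\ell$ in round $u_\ell$, let $(\omega^\ell,t_\ell,a_\ell)$ be the label that Lemma 2 assigns to the set of transmitting links.

The released batches whose windows contain a given round have at most $nM$ links in total. Hence the number of packets sent in the frame outside their slot's label is at most
$$bH\cdot nM\cdot O(b^{-4/3})=O(n^{-1/3})\,\Pi.\tag{4}$$

The label of slot $\ell$ depends only on $\omega_{<u_\ell}$. So $\omega^\ell$ agrees with $\omega$ at position $u_\ell$ with probability $1/N$. By a union bound, with probability at least $1-1/n$,
$$v_\ell:=\min\{v:\omega^\ell_v\ne\omega_v\}\le u_\ell\quad\text{for all slots }\ell.\tag{5}$$
From now on, fix any scenario and labels that satisfy (5).

**Step 3: One window.** Fix a window $W$ of length $2^i$. Let $G_W$ be the fraction of its released batch that lies in the label of at least one slot of $W$.

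Call a slot $\ell$ of $W$ *useful* if $t_\ell\in W$ and $v_\ell\in W$. The label of any other slot of $W$ misses the batch entirely. For a useful slot, let $J_\ell$ be the smallest node containing $u_\ell$, $t_\ell$ and $v_\ell$.

Let $\nu(A)$ be the number of left turns on the path from the root to node $A$. For a node $J$ and a round $u\in J$, define
$$\varphi(J,u)=\sum_{A\subseteq J:\ u\text{ is in the right half of }A}2^{-1-\nu(A)},$$
where $A$ ranges over internal nodes. For each slot $\ell$ of $W$, put
$$e(W,\ell)=\begin{cases}\varphi(J_\ell,u_\ell)+2^{-\nu(J_\ell)}&\text{if $\ell$ is useful},\\ -[1-\varphi(W,u_\ell)]^+&\text{otherwise.}\end{cases}$$

**Lemma 3.** $\displaystyle 2G_W\le1+\frac1{b2^i}\sum_{\ell:\,u_\ell\in W}e(W,\ell).$

*Proof.* Probabilities in this proof refer to a uniformly random link of the batch. The entries of its $\beta$ and $z$ are independent and uniform. Its planted round $\theta=\theta_\beta(\omega)$ is uniform on $W$.

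For a useful slot $\ell$, let $E_\ell$ be the event that the link lies in the label of $\ell$. This event fixes $i$ entries of $\beta$ and one entry of $z$, so $\Pr(E_\ell)=1/(b2^i)$. Let $U_u$ be the event that no $E_\ell$ with $u_\ell<u$ occurs, and let $R(u)=\Pr(U_u\mid\theta=u)$. We prove three claims.

*(i) If the node $J$ starts at round $s$ and contains $u$, then $\Pr(U_s\mid\theta=u)\le R(u)+\varphi(J,u)$.*

Consider a useful slot $\ell$ with $s\le u_\ell<u$. Let $A\subseteq J$ be the smallest node containing $u_\ell$ and $u$. Suppose that $E_\ell$ and $\{\theta=u\}$ fix the same entry of $\beta$, at a node $A'$. Then $u\in A'$ and $\mathrm{mid}(A')<v_\ell\le u_\ell<u$. Thus $A$ lies in the right half of $A'$.

If the path to $A$ has $r$ right turns, the two events therefore share at most $r$ entries, and $\Pr(E_\ell\mid\theta=u)\le2^r/(b2^i)$. At most $b|A|/2$ slots give the same node $A$, and $|A|=2^{i-r-\nu(A)}$. Together they contribute at most $2^{-1-\nu(A)}$. A union bound proves (i).

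Taking $J=W$ in (i) also gives
$$R(u)\ge[1-\varphi(W,u)]^+.\tag{6}$$

*(ii) If $\ell$ is useful and $J=J_\ell$ starts at round $s$, then $\Pr(U_s\mid E_\ell)=\Pr(U_s\mid\theta=u_\ell)$.*

Let $O$ be the event that $\beta(A,\omega_{\le\mathrm{mid}(A)})$ is "right" at every node $A$ that has $J$ in its right half. These nodes satisfy $\mathrm{mid}(A)<s\le v_\ell$.

Each of $E_\ell$ and $\{\theta=u_\ell\}$ is therefore the intersection of $O$ with conditions on further entries. All those further entries are indexed by strings of length at least $s$ that begin with $\omega_{<s}$.

The event $O$ does not depend on such entries. Neither does $U_s$, because by (5) the scenario of every slot before round $s$ differs from $\omega$ before position $s$. Both probabilities thus equal $\Pr(U_s\mid O)$.

*(iii) If $\ell$ is useful, then $\Pr(\theta\le u_\ell\mid E_\ell)\le2^{-\nu(J_\ell)}$.*

On $E_\ell\subseteq O$, the path defining $\theta$ can miss $J_\ell$ only by turning right at a node that has $J_\ell$ in its left half. In that case $\theta>u_\ell$. So $\theta\le u_\ell$ requires $\beta(A,\omega_{\le\mathrm{mid}(A)})$ to be "left" at all $\nu(J_\ell)$ such nodes. Each of them has $\mathrm{mid}(A)\ge v_\ell$, so $E_\ell$ fixes none of these entries. This proves (iii).

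We now bound $G_W$ in two ways. A covered link has a first round in which it is covered. By (ii) and (i),
$$G_W\le\sum_{\ell\text{ useful}}\Pr(E_\ell\cap U_{u_\ell})\le\frac1{b2^i}\sum_{\ell\text{ useful}}\big(R(u_\ell)+\varphi(J_\ell,u_\ell)\big).$$
Also, a covered link is covered either before round $\theta$ or in a round at least $\theta$. The first event has probability $1-2^{-i}\sum_{u\in W}R(u)$. By (iii),
$$G_W\le1-\frac1{b2^i}\sum_{\ell:\,u_\ell\in W}R(u_\ell)+\frac1{b2^i}\sum_{\ell\text{ useful}}2^{-\nu(J_\ell)}.$$
Add the two bounds, and apply (6) to the slots that are not useful. ∎

**Step 4: Summing over windows.** For a slot $\ell$, define
$$\bar e_i=2^{-i}\sum_{W\ni u_\ell,\ |W|=2^i}e(W,\ell),\qquad\Delta_\ell=\sum_{i=1}^k\alpha^i\bar e_i.$$

**Lemma 4.** *Every slot has $\Delta_\ell\le3M$. If $n\le u_\ell\le H-n+1$, then $\Delta_\ell\le21$.*

*Proof.* Let $A_h$ be the node of length $2^h$ that contains $u=u_\ell$. The difference $2^{-\nu(A_h)}-2^{-\nu(A_{h-1})}$ equals $2^{-1-\nu(A_h)}$ if $u$ is in the left half of $A_h$, and is zero otherwise. Telescoping gives, for a useful slot,
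$$e(W,\ell)=2^{-\nu(A_0)}+\frac12\sum_{h\ge1:\ A_h\subseteq J_\ell}2^{-\nu(A_h)}.\tag{7}$$
Let the offset of $u$ in $W$ be uniform over its $2^i$ possible values. Then $2^{-\nu(A_h)}$ depends on the top $i-h$ binary digits of the offset and has mean $(3/4)^{i-h}$. Summing over all $h$ gives $\bar e_i\le3$, even if some offsets are missing near the ends of the frame. This proves the first claim.

Now suppose $n\le u\le H-n+1$, so that all offsets occur. Let $\delta$ be the diameter of $\{u_\ell,t_\ell,v_\ell\}$. The term $h$ appears in (7) only if $A_{h-1}$ fails to contain this set. That event has probability $\min(1,\delta2^{1-h})$ and depends only on the lowest $h-1$ digits of the offset. By independence,
$$\bar e_i\le\Big(\frac34\Big)^i+\frac12\sum_{h=1}^i\Big(\frac34\Big)^{i-h}\min(1,\delta2^{1-h}).\tag{8}$$
Since $\sum_{i\ge1}(3\alpha/4)^i=51/16$, the case $\delta=0$ is finished.

Otherwise let $2^j\le\delta<2^{j+1}$. Splitting the sum at $h=j+2$ gives
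$$\sum_{h\ge1}\Big(\frac43\Big)^h\min(1,2^{j+2-h})\le(4+2)\Big(\frac43\Big)^{j+2}.$$
Hence, by (8),
$$\bar e_i\le\Big(\frac34\Big)^i+\frac{16}3\Big(\frac34\Big)^{i-j}\qquad\text{for }i>j.$$

For $i\le j$, the slot is useful in no window of length $2^i$. With probability $1/2$, the round $u$ lies in the left half of $W$. Given this, the mean of $\varphi(W,u)$ is $\frac18\sum_{h=1}^{i-1}(3/4)^{i-1-h}\le\frac12$. Therefore
$$\bar e_i\le-\frac14\qquad\text{for }i\le j.$$

If $j\ge k$, then $\Delta_\ell<0$. If $j<k$, the loss on short windows cancels the gain on long ones:
$$\Delta_\ell\le\frac{51}{16}+\frac{16}3\cdot\frac{51}{16}\,\alpha^j-\frac14\sum_{i=1}^j\alpha^i=\frac{51}{16}+17\alpha^j-17(\alpha^j-1)<21.\qquad∎$$

**Step 5: Conclusion.** Multiply the inequality of Lemma 3 by $\alpha^i$ and sum over all windows. By Lemma 4, the number of packets covered by the labels is at most
$$\frac\Pi2+\frac1{2b}\sum_\ell\Delta_\ell\le\frac\Pi2+\frac{21H+6nM}2.$$
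Add the error (4) and the probability that (5) fails. Given the earlier frames, the expected fraction delivered in a frame is at most
$$\frac12+\frac{21}M+O(n^{-1/3}).$$
Since $\log_2\alpha>1/50$, we have $M\ge n^{1/50}$. For $m\ge256$, choose the largest $n=2^k$ with $n^8\le m$. This gives the bound $\frac12+O(m^{-1/400})$. For smaller $m$, the theorem is trivial once $C$ is large. ∎

### D. ON/OFF Channels: Proof of Theorem 4

The set of ON links will shrink at random, in the spirit of [8], [9]. A clique argument replaces the computational assumption used in [9]. Fix $d$. The terms $o(1)$ below refer to $N\to\infty$ and are uniform over policies.

*Construction.* A link is an array $y$ with an entry $y(\sigma)\in[d-t+1]$ for every $t\in[d]$ and $\sigma\in[N]^t$. All such arrays are links. For $\omega\in[N]^d$, let $\theta_y(\omega)$ be the first $t$ with $y(\omega_{\le t})=1$. Links $y$ and $y'$ interfere if $\theta_y(\omega)\ne\theta_{y'}(\omega)$ for every $\omega$.

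Frames have $d$ slots and independent uniform strings $\omega$. At the start of a frame, every link receives a packet with deadline $d$. Link $y$ is ON in slot $t$ exactly when $\theta_y(\omega)\ge t$. This is determined by the Markov state $(t,\omega_{<t})$. A non-causal policy delivers everything by serving each link in its last ON slot.

Fix a causal policy, and condition on its randomness and on the earlier frames. Let $U_t$ be the set of links that are ON and unserved at the start of slot $t$. Let $S_t\subseteq U_t$ be the set served. Both sets depend only on $\omega_{<t}$. Let $u_t$ and $g_t$ be their expected densities among all links, and put $r=d-t+1$. We show that
$$u_{t+1}=\Big(1-\frac1r\Big)(u_t-g_t)+o(1),\qquad g_t\le\frac{u_t}r+o(1).\tag{9}$$

For a uniform link $y$, the fraction of symbols $c$ with $y(\omega_{<t}c)=1$ has mean $1/r$ and variance at most $1/N$. This proves the first relation.

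*A random clique.* Generate links $y^1,\dots,y^d$, independently of $\omega$, in order of increasing string length. Call index $j$ *alive* at $\sigma$ if $y^j$ equals 1 at no nonempty prefix of $\sigma$, including $\sigma$ itself.

At a string $\sigma$ of length $s-1$, there are $d-s+1$ alive indices. Independently for each symbol $c$, give them a uniform permutation of $[d-s+1]$ as their entries at $\sigma c$. Give the other indices independent uniform entries.

The resulting links are exchangeable, and each is uniform. They form a clique, because their values of $\theta$ are distinct for every string in $[N]^d$. In particular, $S_s$ contains at most one of them. For $s<d$, define
$$\zeta_s=\begin{cases}(d-s)\,1[y^j(\omega_{\le s})=1]&\text{if }y^j\in S_s,\\1&\text{if no member lies in }S_s,\end{cases}$$
and let $Z_t=\prod_{s<t}\zeta_s\in[0,d!]$.

If $Z_t>0$, every member served before slot $t$ went OFF immediately afterwards. All $r$ members that are ON in slot $t$ then lie in $U_t$, and at most one of them lies in $S_t$. By exchangeability,
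$$r\,\mathbb E\big[Z_t1[y^1\in S_t]\big]\le\mathbb E\big[Z_t1[y^1\in U_t]\big].$$
The second relation in (9) therefore follows once we prove
$$\mathbb E\Big[1[y^1\in U_t]\cdot\big|\mathbb E[Z_t\mid y^1,\omega]-1\big|\Big]=o(1).\tag{10}$$

*Proof of (10).* Let $s<t$. Fix $\omega_{<s}$ and $y^1\in U_s\setminus S_s$, and take expectations over the rest of the clique. We have $Z_{s+1}-Z_s=\sum_{j\ne1}F_j\,\xi_{j,\omega_s}$, where
$$F_j=Z_s1[y^j\in S_s],\qquad\xi_{j,c}=1[j\text{ alive at }\omega_{<s}]\,\big((d-s)1[y^j(\omega_{<s}c)=1]-1\big).$$
The variable $F_j$ does not depend on $\omega_s$.

Let $\mathcal C=\{c:y^1(\omega_{<s}c)\ne1\}$. Condition further on the entries at prefixes of $\omega_{<s}$. For each $c\in\mathcal C$, the alive index that receives the entry 1 is uniform among the $d-s$ alive indices other than 1, independently over $c$.

Hence, for fixed $j$, the variables $\xi_{j,c}$ with $c\in\mathcal C$ are orthogonal. They are bounded by $d$, so Bessel's inequality gives $\sum_{c\in\mathcal C}(\mathbb E[F_j\xi_{j,c}])^2\le(d\cdot d!)^2$. By Cauchy–Schwarz,
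$$\frac1N\sum_{c\in\mathcal C}\big|\mathbb E[F_j\xi_{j,c}]\big|\le\frac{d\cdot d!}{\sqrt N}.$$
The event $y^1\in U_t$ implies both $y^1\in U_s\setminus S_s$ and $\omega_s\in\mathcal C$. Summing over $j$ and over $s<t$ proves (10), and hence (9).

*Backward induction.* We claim that $\sum_{s\ge t}g_s\le c_ru_t+o(1)$. This is clear for $r=1$. For $r\ge2$, the induction hypothesis and (9) bound the sum, up to $o(1)$, by
$$g_t+c_{r-1}\Big(1-\frac1r\Big)(u_t-g_t)=\frac{u_t+g_t}2\le c_ru_t+o(1).$$
Taking $t=1$ and $N$ large proves the theorem. ∎

### E. Proof of Corollary 3.2

Put $\epsilon=(p-\rho_m)/2$ and $B=e^{\epsilon^2P/K}$. In the construction of Section V-C, the buffers are empty between frames. At these times the policy's state consists of its register and the deficits. Since $p$ is rational, only $O(B^K)$ such states have $\|w\|\le B$.

Let $X$ be a sequence of $P$ independent uniform scenarios, and fix a starting state. Let $g(X)$ be the expected fraction of packets delivered in these $P$ frames, given $X$. By Step 5, the fraction delivered in each frame has conditional mean at most $\rho_m$ given the earlier frames. Hoeffding's lemma and Jensen's inequality give
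$$\mathbb E\,e^{hP(g(X)-\rho_m)}\le e^{h^2P/8}\qquad\text{for }h>0.$$
Thus $\Pr(g(X)>\rho_m+\epsilon)\le e^{-2\epsilon^2P}$. For large $P$, a union bound yields a single sequence $X$ with $g(X)\le\rho_m+\epsilon$ from every state with $\|w\|\le B$.

Repeat this $X$ forever. The traffic is deterministic, so a causal policy designed for it delivers every packet. Suppose the given policy has finite average deficit. Then it delivers a long-run fraction of at least $p=\rho_m+2\epsilon$. In expectation, a long-run fraction of at least $\epsilon$ of the periods must therefore start with $\|w\|>B$. The total deficit changes by $O(P)$ within a period, so the average deficit is at least $\epsilon(B-O(P))$. This proves the claim with $c=\epsilon^2/(2K)$. ∎

## VI. Conclusion

Against a scheduler that knows the future, $1/2$ is the best guarantee that holds in all interference graphs. Randomization improves it by a margin independent of network size when either the deadlines or the chromatic number are bounded. With observed ON/OFF channels, QMIX-D attains the optimal worst-case guarantee for every deadline bound.

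Two questions remain open. For static channels, we have placed the exponent of the optimal margin only between $1/400$ and $1$. We also do not know whether bounded interference degree alone, as in dense geometric networks, gives a constant margin over $1/2$.
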